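\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\dd}{\mathbf{d}}
\DeclareMathOperator{\tr}{tr}

\title{A term-by-term proof of the optimal projection theorem\\ for Gaussian importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of El Masri, Morio and Simatos on importance sampling in high dimension. The theorem says that if the variance of a Gaussian auxiliary density may differ from $1$ in only $k$ directions, then the best directions for the Kullback--Leibler divergence are the eigenvectors of the target covariance matrix with the $k$ largest values of $\lambda-1-\log\lambda$. The idea is to extend any $k$ candidate directions to a well-chosen orthonormal basis. The divergence then splits into $n$ terms, and the claimed optimum minimizes each of them. The argument uses no trace inequality, variational principle or differentiation: it needs only a dimension count and $\log x\le x-1$. It also identifies all the minimizers.
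\end{abstract}

\section{Introduction}

Importance sampling (IS) estimates an integral by drawing from an auxiliary density, which is often a Gaussian density fitted to the problem. In dimension $n$, the covariance matrix of this density has $n(n+1)/2$ free entries, and for large $n$ they are hard to estimate. One remedy is to fit the variance in $k$ directions and to leave it equal to $1$ in the others~\cite{EMS0,UPMS}. El Masri, Morio and Simatos~\cite[Theorem~3.1]{EMS} found the best such directions for the Kullback--Leibler (KL) divergence. They are eigenvectors of the optimal covariance matrix, selected by applying to the eigenvalues the function
\begin{equation}\label{eq:l}
\ell(x)=x-1-\log x,\qquad x>0.
\end{equation}
This function is non-negative and vanishes only at $x=1$.

The underlying matrix problem appears in other fields. Welling, Agakov and Williams~\cite{WAW} had studied a variant in which the common variance of the remaining directions is also fitted, and Berglund and Johansson~\cite{BJ} meet that variant in quasi-Newton methods. Bock and Andersen~\cite{BA} solve exactly the matrix problem of~\cite{EMS} in order to build preconditioners, and it also falls within the recent framework of Wang~\cite{W}. The shortest earlier proof that we know is that of~\cite{BA}. It delegates the main difficulty, which is to rule out directions that are not eigenvectors, to a trace inequality of von Neumann type.

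The contribution of this note is a proof that needs no such tool. We compare an arbitrary candidate directly with the claimed optimum, without first optimizing its variances or rotating its directions. The theorem is due to~\cite{EMS} and the two ingredients of our proof are classical. We claim only their combination, which we have not seen used for this problem.

Section~\ref{sec:IS} fixes the notation. Section~\ref{sec:main} reviews the earlier proofs, states the theorem and credits the ingredients. The whole proof is in Section~\ref{sec:proof}, and Section~\ref{sec:ccl} concludes.

\section{Importance sampling}\label{sec:IS}

Let $f$ be the standard Gaussian density on $\RR^n$, and let $\phi:\RR^n\to\RR_+$ be such that $E=\int\phi f\in(0,\infty)$. IS estimates $E$ by averaging $\phi f/g$ over a sample from a density $g$, and the variance is zero for $g^*=\phi f/E$. One approximates $g^*$ by a Gaussian density
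\[
g_{\mm,\Sigma}(\xx)=(2\pi)^{-n/2}(\det\Sigma)^{-1/2}\exp\Big(-\tfrac12(\xx-\mm)^\top\Sigma^{-1}(\xx-\mm)\Big),
\]
with $\Sigma$ symmetric positive definite. The error is measured by the KL divergence $D(g^*,g)=\int g^*\log(g^*/g)$. We write
\[
\mm^*=\EE_{g^*}(\XX)\qquad\text{and}\qquad\Sigma^*=\operatorname{Var}_{g^*}(\XX).
\]
As is implicit in~\cite{EMS}, we assume that $g^*$ has a finite second moment and that $D(g^*,f)<\infty$. Without the first assumption $\Sigma^*$ is undefined, and without the second every $D(g^*,g_{\mm,\Sigma})$ is infinite. The matrix $\Sigma^*$ is positive definite because a density gives no mass to a hyperplane.

\section{Main result and relation to earlier work}\label{sec:main}

\subsection{The low-dimensional problem and its earlier solutions}\label{sub:earlier}

For $1\le k\le n$, the admissible covariance matrices form the set
\[
\mathcal L_{n,k}=\Big\{I_n+\sum_{j=1}^k(v_j-1)\dd_j\dd_j^\top:\ v_1,\dots,v_k>0,\ \ \dd_1,\dots,\dd_k\text{ orthonormal}\Big\},
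\]
and the problem is
\begin{equation}\label{eq:pb}
\text{minimize }D(g^*,g_{\mm^*,\Sigma})\text{ over }\Sigma\in\mathcal L_{n,k}.
\end{equation}

In the preprint~\cite{EMS}, the authors eliminate the $v_j$'s by differentiation and are left with maximizing $\sum_{j\le k}\ell(\dd_j^\top\Sigma^*\dd_j)$. They conclude from the variational characterization of eigenvalues and the fact that $\ell$ decreases and then increases. This settles $k=1$, but for $k\ge2$ that property of $\ell$ is not enough. For instance, $|x-1|^{1/2}$ shares it, and with this function, $n=k=2$ and $\Sigma^*=\operatorname{diag}(1,3)$, the sum is $\sqrt2$ at the eigenvectors and $2$ at the vectors $(1,\pm1)/\sqrt2$. The step can be completed by using the convexity of $\ell$, Jensen's inequality and Ky Fan's maximum principle~\cite{Fan}.

In~\cite[Theorem~1]{BA}, the directions are eliminated first, by quoting the inequality
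\begin{equation}\label{eq:vN}
\tr(\Sigma^*\Sigma^{-1})\ge\sum_{i=1}^n a_i/b_i,
\end{equation}
where $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$ are the eigenvalues of $\Sigma^*$ and $\Sigma$. A selection problem on the eigenvalues then remains. The approaches of~\cite[Theorem~2]{BJ} and~\cite[Theorem~3.3 and Proposition~4.1]{W} also begin by reducing to matrices with the same eigenvectors as $\Sigma^*$. This reduction handles arbitrary constraints on the spectrum, but~\eqref{eq:vN} is a theorem in its own right. Its usual proofs combine either Birkhoff's theorem on doubly stochastic matrices with the rearrangement inequality, or Ky Fan's principle at every order with a summation by parts.

\subsection{Statement of the theorem}

An \emph{$\ell$-ordered eigenbasis} of $\Sigma^*$ is a family $(\lambda_i^*,\dd_i^*)_{1\le i\le n}$ such that the $\dd_i^*$'s are orthonormal, $\Sigma^*\dd_i^*=\lambda_i^*\dd_i^*$, and $\ell(\lambda_1^*)\ge\dots\ge\ell(\lambda_n^*)$.

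\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\begin{thm}[El Masri, Morio and Simatos]\label{thm}
For every $1\le k\le n$ and every $\ell$-ordered eigenbasis $(\lambda_i^*,\dd_i^*)$ of $\Sigma^*$, the matrix
\begin{equation}\label{eq:opt}
\Sigma_k^*=I_n+\sum_{i=1}^k(\lambda_i^*-1)\,\dd_i^*(\dd_i^*)^\top
\end{equation}
solves~\eqref{eq:pb}, and the minimum is $D(g^*,g_{\mm^*,\Sigma^*})+\frac12\sum_{i>k}\ell(\lambda_i^*)$. Conversely, every solution has the form~\eqref{eq:opt} for some $\ell$-ordered eigenbasis.
\end{thm}
\end{minipage}}\end{center}

\begin{rem}
The statement in~\cite{EMS} speaks of \emph{the} solution, and the converse makes this precise when there are ties. If $k=n$ or $\lambda_{k+1}^*=1$, then~\eqref{eq:opt} always equals $\Sigma^*$. If $\ell(\lambda_k^*)>\ell(\lambda_{k+1}^*)$, then~\eqref{eq:opt} retains a fixed collection of whole eigenspaces, so it does not depend on the eigenbasis. In these cases the solution is unique. In the remaining case, $\ell(\lambda_k^*)=\ell(\lambda_{k+1}^*)>0$, exchanging the eigenpairs $k$ and $k+1$ gives a second solution.
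\end{rem}

\subsection{Origin of the ingredients}

The proof has two ingredients, and both are proved in full below. The first is the choice of basis~\eqref{eq:basis}. It is the dimension count familiar from the Courant--Fischer theorem and from textbook treatments of best-fit subspaces~\cite[Chapter~3]{BHK}. The bounds it yields add up to Ky Fan's minimum principle~\cite{Fan} for the matrix $\ell(\Sigma^*)$.

The second is the expansion~\eqref{eq:split}, which is standard for Bregman matrix divergences~\cite{KSD}. It is equation~(12) of~\cite{BA}, where it serves to evaluate the candidates that share the eigenvectors of $\Sigma^*$, the others being excluded by~\eqref{eq:vN}. Our observation is that, in the basis~\eqref{eq:basis}, the expansion already deals with every candidate.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Since $\EE_{g^*}[(\XX-\mm)(\XX-\mm)^\top]=\Sigma^*+(\mm-\mm^*)(\mm-\mm^*)^\top$, the formula for $g_{\mm,\Sigma}$ gives
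\[
2D(g^*,g_{\mm,\Sigma})=C+\log\det\Sigma+\tr(\Sigma^*\Sigma^{-1})+(\mm-\mm^*)^\top\Sigma^{-1}(\mm-\mm^*),
\]
where $C$ depends on neither $\mm$ nor $\Sigma$. So $\mm^*$ is the best mean for every $\Sigma$, and~\eqref{eq:pb} amounts to minimizing
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta(\Sigma)&:=2D(g^*,g_{\mm^*,\Sigma})-2D(g^*,g_{\mm^*,\Sigma^*})\\
&\phantom{:}=\tr(\Sigma^*\Sigma^{-1})+\log\det\Sigma-\log\det\Sigma^*-n.
\end{aligned}
\end{equation}
Fix a candidate $\Sigma=I_n+\sum_{j\le k}(v_j-1)\dd_j\dd_j^\top$ in $\mathcal L_{n,k}$.

\medskip
\noindent\textit{First step: choice of a basis.} For $j=k+1,\dots,n$ in turn, set $v_j=1$ and choose a unit vector
\begin{equation}\label{eq:basis}
\dd_j\in\operatorname{span}(\dd_1^*,\dots,\dd_j^*)\quad\text{orthogonal to}\quad\dd_1,\dots,\dd_{j-1}.
\end{equation}
This is possible because we impose $j-1$ homogeneous linear equations in a space of dimension $j$. Then $(\dd_j)_{j\le n}$ is an orthonormal basis and $\Sigma\dd_j=v_j\dd_j$ for all $j$.

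\medskip
\noindent\textit{Second step: term-by-term comparison.} The weights $w_{ij}=(\dd_j^\top\dd_i^*)^2$ sum to $1$ over either index, and $\sum_{i,j}w_{ij}\lambda_i^*/v_j=\sum_j\dd_j^\top\Sigma^*\Sigma^{-1}\dd_j=\tr(\Sigma^*\Sigma^{-1})$. Summing $\ell(\lambda_i^*/v_j)=\lambda_i^*/v_j+\log v_j-\log\lambda_i^*-1$ with these weights therefore produces the four terms of~\eqref{eq:Delta}:
\begin{equation}\label{eq:split}
\Delta(\Sigma)=\sum_{j=1}^n c_j,\qquad\text{where}\quad c_j=\sum_{i=1}^n w_{ij}\,\ell(\lambda_i^*/v_j).
\end{equation}
For $j\le k$, we have $c_j\ge0$ because $\ell\ge0$. For $j>k$, we have $v_j=1$, so by~\eqref{eq:basis} the term $c_j$ is an average of $\ell(\lambda_1^*),\dots,\ell(\lambda_j^*)$, and hence $c_j\ge\ell(\lambda_j^*)$. For the candidate $\Sigma_k^*$ we can take $\dd_j=\dd_j^*$ for all $j$, and these $n$ inequalities become equalities. Thus
\[
\Delta(\Sigma)\ \ge\ \sum_{j>k}\ell(\lambda_j^*)\ =\ \Delta(\Sigma_k^*),
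\]
which proves that $\Sigma_k^*$ is optimal and gives the minimum.

\medskip
\noindent\textit{The converse.} If $\Sigma$ is optimal, then $c_j=0$ for each $j\le k$. So $w_{ij}=0$ unless $\lambda_i^*=v_j$, which means that $\Sigma^*\dd_j=v_j\dd_j$. Extend $\dd_1,\dots,\dd_k$ to an orthonormal basis of eigenvectors of $\Sigma^*$, and call the remaining eigenvalues $\mu_{k+1},\dots,\mu_n$, with $\ell(\mu_{k+1})\ge\dots\ge\ell(\mu_n)$. Both matrices are diagonal in this basis, so~\eqref{eq:Delta} gives $\Delta(\Sigma)=\sum_{i>k}\ell(\mu_i)$. If $\ell(v_j)<\ell(\mu_i)$ for some $j\le k<i$, exchanging these two eigenpairs would give a better candidate. Hence, once its first $k$ elements are sorted, this eigenbasis is $\ell$-ordered, and $\Sigma$ is the corresponding matrix~\eqref{eq:opt}.\qed

\section{Conclusion}\label{sec:ccl}

A matrix of $\mathcal L_{n,k}$ acts as the identity on a subspace of dimension $n-k$, in which its eigenvectors may be chosen freely. The proof in~\cite{EMS} takes arbitrary ones. Choosing them as in~\eqref{eq:basis} makes $\Sigma_k^*$ optimal term by term, so that no optimization over variances, directions or subsets of eigenvalues is left to do.

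The optimality argument uses very little about $\ell$. In~\eqref{eq:split}, one may replace $\ell(\lambda/v)$ by any cost $\delta(\lambda,v)\ge0$ with $\delta(\lambda,\lambda)=0$. The same two steps then show that~\eqref{eq:opt} minimizes the resulting sum, provided that the eigenvalues are ranked by decreasing $\delta(\cdot,1)$. The cost $\ell(v/\lambda)$ gives the reversed divergence between Gaussian densities, also treated in~\cite{BA}, and the cost $(\lambda-v)^2$ gives the Eckart--Young truncation of $\Sigma^*-I_n$ in Frobenius norm. Likewise, if the default variance is $s>0$ instead of $1$, taking $v_j=s$ for $j>k$ gives the ranking by $\ell(\cdot/s)$ announced in~\cite[Remark~3.2]{EMS}.

\end{document}
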